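\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\intercal}}
\newcommand{\mc}{\mathcal{C}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vo}{\mathbf{0}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Proof that Degenerate Pivots Reach the Shadow Edge}
\author{Claude}
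\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a degenerate vertex, the Simplex method may change its basis many times without moving. Black, Kafer and Sanit\`a showed that, from a basis on a shadow, a given shadow edge can be made available by linearly many improving degenerate pivots, computable in strongly polynomial time.

We give a short, self-contained proof of this theorem. The proof stays in the original linear program, maintains a single sign condition on the pivot-directions, and needs no genericity beyond the uniqueness of the shadow edge. The same sign condition also shows that an entire shadow path can be followed with linearly many improving pivots per edge.
\end{abstract}

\section{Introduction}\label{sec:intro}

A linear program (LP) asks for the maximum of a linear function over a polyhedron. The Simplex method~\cite{Dantzig} solves it by keeping a \emph{basis}, a minimal set of tight inequalities that determines a vertex, and exchanging one inequality at a time. Each exchange, or \emph{pivot}, comes with a direction, and the method only allows directions that increase the objective. If such a direction immediately leaves the polyhedron, the vertex does not change and the pivot is \emph{degenerate}. For this reason a short monotone path of edges does not by itself give a short run of the method: at each vertex one must still get, by improving pivots, to a basis that offers the next edge.

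Kukharenko and Sanit\`a~\cite{KS} proved that linearly many degenerate pivots suffice to leave a non-optimal vertex along \emph{some} improving edge. Black, Kafer and Sanit\`a~\cite[Theorem~4]{BKS} then proved that the edge can be prescribed, provided it is the edge chosen by a shadow rule and the starting basis lies on that shadow. More recently, Sanit\`a~\cite{San} showed that $O(n^3)$ improving pivots solve a 0/1-LP in $n$ variables from any feasible basis. Her sequences do not follow prescribed edges, and the argument of~\cite{BKS} is the only proof of the shadow edge theorem that we know.

That argument passes to a face-restricted LP at every pivot and shows that the basis is on the shadow of the new LP. It compares the pivot-direction with the shadow edge through two auxiliary LPs, and uses genericity to make the comparison strict. It consists of seven intermediate statements (numbered 5 to 11 in~\cite{BKS}), three of which are imported without proof from Black, De Loera, Kafer and Sanit\`a~\cite{BDLKS}.

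\medskip\noindent
\emph{Our results.}
We prove the full theorem (Theorem~\ref{thm:main} in Section~\ref{sec:proof}) from the definitions, with three lemmas of a few lines each. The only outside facts used are that a pointed polyhedral cone is generated by its extreme rays, and that linear systems can be solved in strongly polynomial time.

Two changes account for the saving. Let $\vc$ be the objective and $\vv$ the second vector defining the shadow. First, we rank directions by $\vv^\T\vz/\vc^\T\vz$ instead of its reciprocal. The denominator is then positive for every candidate, so the sign of $\vv^\T\vz$ need not be tracked. The shadow hypothesis is read once, at the starting basis, and shadows of faces never arise. Second, we introduce an objective for which the shadow edge is the \emph{only} improving edge. It does the work of both the auxiliary LPs and the genericity argument.

The pivots themselves are those of~\cite{BKS}; our contribution is the analysis. Keeping an inequality in the basis once it has entered is the strategy of~\cite{KS,BKS}. Lemma~\ref{lem:block} is our counterpart of~\cite[Lemma~9]{BKS}, from which we take the step of mixing a direction with the shadow edge. Lemma~\ref{lem:ratio} is the parametric ratio test of Gass and Saaty~\cite{GS}, applied to part of a basis.

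Section~\ref{sec:paths} is not needed for the proof. There we reuse Lemma~\ref{lem:ratio} to follow a whole shadow path with improving pivots only, and we show that uniqueness of the shadow edge cannot be dropped.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation and setting}
As in~\cite{BKS}, the LP is
\begin{equation}\label{lp}
\max\{\vc^\T\vx : A\vx=\vb,\ D\vx\le\vd,\ \vx\in\R^n\},
\end{equation}
its data are integral, and its feasible region $P$ is a polytope. Put $d'=n-\rank(A)$. We write $D_k$ for the $k$th row of $D$, viewed as a column vector, and $D_X$ for the submatrix with rows in $X$. A vector $\vz$ is \emph{improving} if $\vc^\T\vz>0$.

\paragraph{Bases, cones, pivots}
For a vertex $\vx'$, let $T(\vx')$ index the inequalities tight at $\vx'$. The \emph{feasible cone} $\mc(\vx')=\{\vz: A\vz=\vo,\ D_{T(\vx')}\vz\le\vo\}$ is generated by its finitely many extreme rays. Their generators, taken up to positive scaling, are the \emph{edge-directions} at $\vx'$.

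A \emph{basis} at $\vx'$ is a set $B\subseteq T(\vx')$ of size $d'$ such that $\binom{A}{D_B}$ has rank $n$; we then write $\vx^B=\vx'$. For $k\in B$, the \emph{pivot-direction} $\vz^k$ is defined by $A\vz^k=\vo$, $D_k^\T\vz^k=-1$ and $D_{B\setminus\{k\}}\vz^k=\vo$. The symbols $\vz^k$ always refer to the basis under discussion. Applying $\binom{A}{D_B}$ to both sides shows that
\begin{equation}\label{eq:expand}
\vz=\sum_{k\in B}(-D_k^\T\vz)\,\vz^k\qquad\text{whenever }A\vz=\vo.
\end{equation}
Hence the $\vz^k$ generate the extreme rays of the \emph{basic cone} $\mc(B)=\{\vz:A\vz=\vo,\ D_B\vz\le\vo\}$, which contains $\mc(\vx^B)$. A direction is \emph{available} at $B$ if it is a positive multiple of some $\vz^k$.

A \emph{pivot} along $\vz^i$ moves from $\vx^B$ as far as $P$ allows in direction $\vz^i$, and replaces $i$ by an index $j$ that is tight at the point reached and has $D_j^\T\vz^i>0$. It is a \emph{Simplex pivot} if $\vz^i$ is improving, and it is \emph{degenerate} if the point does not move. In particular, every $j\in T(\vx^B)$ with $D_j^\T\vz^i>0$ gives a degenerate pivot. By their defining equations, the pivot-directions of the new basis are
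\begin{equation}\label{eq:update}
\vz^k-\frac{D_j^\T\vz^k}{D_j^\T\vz^i}\,\vz^i\quad\text{for }k\in B\setminus\{i\},
\qquad\text{and}\qquad
-\frac{1}{D_j^\T\vz^i}\,\vz^i\quad\text{for }j.
\end{equation}

\paragraph{Shadows and shadow edges}
Fix $\vv\in\R^n$. The next two definitions are those of~\cite{BKS}.

\begin{defn}\label{def:shadow}
A basis $B$ is \emph{on the $(\vv,\vc)$-shadow} if
\begin{enumerate}[1)]
\item some convex combination of $-\vv$ and $\vc$ lies in the cone generated by the rows of $\pm A$ and $D_B$, and
\item in case $\vv^\T\vz\ge0$ throughout $\mc(B)$, no improving $\vz\in\mc(B)$ has $\vv^\T\vz=0$.
\end{enumerate}
\end{defn}

\begin{defn}\label{def:edge}
Let $B$ be on the $(\vv,\vc)$-shadow and let $\vx'=\vx^B$ be non-optimal. The \emph{shadow edge} $\vs$ at $\vx'$ is the improving edge-direction with the largest ratio $\vc^\T\vs/\vv^\T\vs$. We put $R=\{j\in T(\vx'):D_j^\T\vs=0\}$.
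\end{defn}

The denominators in Definition~\ref{def:edge} are positive, as Lemma~\ref{lem:start} will show. The definition presupposes a unique maximizer. In~\cite{BKS} this follows from the standing assumption that $\vc$ is generic, since a tie between distinct edge-directions $\ve,\ve'$ is the nontrivial linear equation $\vc^\T\big((\vv^\T\ve')\ve-(\vv^\T\ve)\ve'\big)=0$ in $\vc$. We assume only the uniqueness.

\section{One sign condition leads the pivots to the shadow edge}\label{sec:proof}

This section contains the whole proof of the following theorem.

\begin{thm}[{\cite[Theorem~4]{BKS}}]\label{thm:main}
Let $B$ be a basis of~\eqref{lp} on the $(\vv,\vc)$-shadow, and let $\vs$ be the shadow edge at $\vx'=\vx^B$. Given $\vs$, a sequence of degenerate Simplex pivots leading from $B$ to a basis $B^*$ at which $\vs$ is available can be computed in strongly polynomial time. Its length is
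\[
|B^*\cap R|-|B\cap R|\ \le\ n-\rank(A)-1-|B\cap R|.
\]
\end{thm}

Define the \emph{price} of an improving vector $\vz$, and a family of objectives, by
\[
\rho(\vz)=\frac{\vv^\T\vz}{\vc^\T\vz},\qquad \vw_t=t\vc-\vv\quad(t\in\R).
\]
We use two immediate facts throughout. If $\vz$ is improving, then $\vw_t^\T\vz$ has the sign of $t-\rho(\vz)$. If $\vz$ is not improving, then $\vw_t^\T\vz$ is non-increasing in $t$.

\paragraph{Part I: An objective with only one improving edge}
In this part, $B$, $\vx'$ and $\vs$ are as in Theorem~\ref{thm:main}. The first lemma extracts all that we need from the two definitions.

\begin{lem}\label{lem:start}
Every improving $\vz\in\mc(B)$ has $\vv^\T\vz>0$. Moreover, there are numbers $t_0\le\rho(\vs)<\tau$ such that
\begin{enumerate}[(a)]
\item $\vw_{t_0}^\T\vz\le0$ for all $\vz\in\mc(B)$, and
\item $\vw_\tau^\T\ve\le0$ for every edge-direction $\ve$ at $\vx'$ other than $\vs$.
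\end{enumerate}
\end{lem}

\begin{proof}
By condition 1), $\theta\vc-(1-\theta)\vv$ is non-positive on $\mc(B)$ for some $\theta\in[0,1]$. Since $\vs\in\mc(B)$ is improving, $\theta\neq1$. So (a) holds with $t_0=\theta/(1-\theta)\ge0$, and taking $\vz=\vs$ gives $t_0\le\rho(\vs)$. The first claim follows from (a) if $t_0>0$, and from (a) and condition 2) if $t_0=0$.

Thus improving edge-directions have positive prices, and $\vs$ is the unique cheapest one. Choose $\tau>\rho(\vs)$ no larger than the price of any other. Then (b) holds for improving $\ve$. For the remaining $\ve$ we have $\vw_\tau^\T\ve\le\vw_{t_0}^\T\ve\le0$.
\end{proof}

The objective $\vw_\tau$ provides the entering index.

\begin{lem}\label{lem:block}
Let $B'$ be a basis at $\vx'$ at which $\vs$ is not available, and let $\vz^i$ be an improving pivot-direction of $B'$ with $\rho(\vz^i)\le\rho(\vs)$. Then $D_j^\T\vz^i>0$ for some $j\in R$.
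\end{lem}

\begin{proof}
Suppose that $D_R\vz^i\le\vo$. Since $D_R\vs=\vo$ and $D_l^\T\vs<0$ for $l\in T(\vx')\setminus R$, we have $\vz^i+M\vs\in\mc(\vx')$ for large $M$. Hence $\vz^i=a\vs+\vf$, where $a\in\R$ and $\vf$ is a non-negative combination of the edge-directions other than $\vs$. The objective $\vw_\tau$ is positive on $\vz^i$ and on $\vs$, and non-positive on $\vf$, so $a>0$. Now $a\vs$ and $\vf$ lie in $\mc(B')$, and their sum $\vz^i$ generates an extreme ray of this cone. Therefore $\vs$ lies on that ray and is available, a contradiction.
\end{proof}

\paragraph{Part II: Pivoting along the cheapest direction}
The leaving index comes from a ratio test.

\begin{lem}\label{lem:ratio}
Let $N$ be a subset of a basis, and suppose that
\begin{equation}\label{eq:inv}
\vw_t^\T\vz^k\le0\quad\text{for all }k\in N. \tag{$*$}
\end{equation}
Let $\vz^i$ be a cheapest improving direction with $i\in N$. Then \eqref{eq:inv} also holds for $t=\rho(\vz^i)$. For this $t$, it still holds after any pivot along $\vz^i$, with $N$ replaced by $(N\setminus\{i\})\cup\{j\}$, where $j$ is the entering index.
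\end{lem}

\begin{proof}
Put $t'=\rho(\vz^i)$; the case $k=i$ of \eqref{eq:inv} gives $t\le t'$. Let $k\in N$. If $\vz^k$ is improving, then $\vw_{t'}^\T\vz^k\le0$ because $t'\le\rho(\vz^k)$. If not, then $\vw_{t'}^\T\vz^k\le\vw_t^\T\vz^k\le0$. The last claim follows from \eqref{eq:update}, as $\vw_{t'}^\T\vz^i=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B'$ be the current basis at $\vx'$, initially $B$, and let $N=B'\setminus R$. We maintain that \eqref{eq:inv} holds for some $t$. This is true at the start by Lemma~\ref{lem:start}(a).

By \eqref{eq:expand}, $\vs$ is a combination of the $\vz^k$, $k\in N$, with all coefficients positive. So at least one of these directions is improving, and $\vs$ is available exactly when $|N|=1$.

While $|N|>1$, take a cheapest improving $\vz^i$ with $i\in N$. By Lemma~\ref{lem:ratio}, \eqref{eq:inv} holds for $t=\rho(\vz^i)$. Hence $\vw_t^\T\vs\le0$, that is, $\rho(\vz^i)\le\rho(\vs)$. Lemma~\ref{lem:block} now gives $j\in R$ with $D_j^\T\vz^i>0$. Replacing $i$ by $j$ is a degenerate Simplex pivot. It turns $N$ into $N\setminus\{i\}$, and it preserves \eqref{eq:inv} by Lemma~\ref{lem:ratio}.

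Each pivot raises $|B'\cap R|$ by one, and we stop when $|B'\cap R|=d'-1$. This gives the stated length. The algorithm computes $R$ once. For each pivot it solves at most $d'$ linear systems with matrix $\binom{A}{D_{B'}}$, compares the prices, and scans $R$ for $j$. Gaussian elimination is strongly polynomial~\cite{Edm}, and hence so is the algorithm.
\end{proof}

\section{Whole shadow paths and 0/1-LPs}\label{sec:paths}

As observed in~\cite[Section~4]{BKS}, Theorem~\ref{thm:main} cannot simply be repeated at the next vertex, because the basis reached there may be off the shadow. For 0/1-LPs, that paper restores the hypothesis through exchanges that need not be improving. A different choice of $N$ in Lemma~\ref{lem:ratio} removes the obstacle for every LP. The cost is that we solve auxiliary LPs, so here we claim only polynomial time, for rational $\vv$. The proof moves a feasible dual solution toward a basic one, a device we take from~\cite[Lemma~5]{San}, which follows Fukuda and Terlaky~\cite{FT}.

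\begin{thm}\label{thm:path}
In the setting of Theorem~\ref{thm:main}, there is a sequence of at most $2d'$ Simplex pivots from $B$ that ends at a basis on the $(\vv,\vc)$-shadow, in which the last pivot moves along $\vs$ and all others are degenerate.
\end{thm}

\begin{proof}
Let $t^*=\rho(\vs)>0$ and $\vw=\vw_{t^*}$. Say that $W\subseteq T(\vx')$ \emph{suffices} if, modulo the row space of $A$, we have $\vw=\sum_{k\in W}p_kD_k$ for some $\vp\ge\vo$. Since $\vw^\T\vs=0$ and $t_0\le t^*<\tau$, Lemma~\ref{lem:start} shows that $\vw$ is non-positive on $\mc(\vx')$. By the theorems of Farkas and Carath\'eodory, some set of at most $d'$ indices suffices. Let $W$ be its union with $B$.

For the current basis $B'\subseteq W$, put $N=\{k\in B':W\setminus\{k\}\text{ suffices}\}$. We maintain that $W$ suffices and that \eqref{eq:inv} holds for some $t\le t^*$, initially $t_0$. Suppose that $\vw^\T\vz^k>0$ for some $k\in N$. By \eqref{eq:inv}, this $\vz^k$ is improving, and its price is below $t^*$. So a cheapest improving $\vz^i$ with $i\in N$ has $\rho(\vz^i)<t^*$ and $\vw^\T\vz^i>0$. As $W\setminus\{i\}$ suffices, it contains some $j$ with $D_j^\T\vz^i>0$. Replace $i$ by $j$ in $B'$, and delete $i$ from $W$. The new $N$ is contained in $(N\setminus\{i\})\cup\{j\}$, so \eqref{eq:inv} holds for $t=\rho(\vz^i)$ by Lemma~\ref{lem:ratio}. Each such degenerate Simplex pivot lowers $|W\setminus B'|$, so after at most $d'$ of them we have $\vw^\T\vz^k\le0$ for all $k\in N$.

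Now let $y_k=-\vw^\T\vz^k$ for $k\in B'$, and $y_k=0$ for $k\in W\setminus B'$. By \eqref{eq:expand}, $\vw=\sum_{k\in W}y_kD_k$ modulo the row space of $A$. Let $\vp\ge\vo$ witness that $W$ suffices. If $\vy\not\ge\vo$, the last non-negative point on the segment from $\vp$ to $\vy$ vanishes in a coordinate $k$ with $y_k<0$. Then $W\setminus\{k\}$ suffices, so $k\in N$ and $y_k\ge0$, a contradiction. Hence $\vw$ is non-positive on $\mc(B')$.

Any basis with this last property is on the shadow. Indeed, its vector $\vy$ gives condition 1) for $\vw/(1+t^*)$, and condition 2) follows from $\vv^\T\vz\ge t^*\vc^\T\vz$. So we may run the at most $d'-1$ pivots of Theorem~\ref{thm:main} from $B'$, and then pivot along $\vs$. Each of these pivots has a direction of price at most $t^*$. If $\vw$ is non-positive on the current basic cone, it therefore vanishes on that direction, and by \eqref{eq:update} it is non-positive on the next basic cone. Thus the final basis is on the shadow.
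\end{proof}

Let now $P=\{\vx\in\R^n:D\vx\le\vd\}$ be a 0/1-polytope whose description includes $\vo\le\vx\le\mathbf 1$. The bounds tight at a vertex form its \emph{coordinate basis}. The path used below, and the bound on its length, are those of the Slim Shadow rule of~\cite{BDLKS}.

\begin{cor}
For generic $\vc$, an optimal vertex of $P$ can be reached from any coordinate basis by at most $2n^2$ Simplex pivots.
\end{cor}

\begin{proof}
Let $\vx^0$ be the starting vertex and $\vv=\mathbf 1-2\vx^0$. Then $-\vv$ is the sum of the rows of the coordinate basis, and $\vv^\T\vz=\|\vz\|_1$ on its basic cone, so this basis is on the $(\vv,\vc)$-shadow. Apply Theorem~\ref{thm:path} until the vertex is optimal. By Lemma~\ref{lem:start}, each application increases $\vv^\T(\vx-\vx^0)=\|\vx-\vx^0\|_1\in\{0,\dots,n\}$, so there are at most $n$ applications.
\end{proof}

Unlike the cubic bound of~\cite{San}, this bound requires a particular starting basis.

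\subsection{Necessity of a Unique Shadow Edge}
Theorem~\ref{thm:main} fails if $\vs$ may be any one of several maximizers. To see this, we give the example of~\cite[Section~4.1]{BKS} a shadow. Take $\vv=\vc=(1,1)$ and the triangle
\[
-x_1\le0,\qquad -2x_1-x_2\le0,\qquad x_1-x_2\le0,\qquad x_2\le1 .
\]
The first two inequalities form a basis $B$ at the origin, with pivot-directions $(1,-2)$ and $(0,1)$. It is on the shadow, because $\frac12(\vc-\vv)=\vo$ and $\vv^\T(1,-2)<0$. The edge-directions $(0,1)$ and $(1,1)$ both have price $1$. The only improving pivot-direction at $B$ is $(0,1)$, and it leaves the origin. Hence no sequence of degenerate Simplex pivots makes $(1,1)$ available.

\bigskip
\noindent\textbf{AI Use Declaration:} This paper, including its proofs, was written by an AI system.

\end{document}
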